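\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rh}{\hat{R}_{B_mC_n}}
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1.~}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Cumulative Conditional Expectation for Arbitrary Copulas:\\ the Exact Range of Bernstein Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we examine the Bernstein estimator of $\E[V\vert U\le u]$, with degree $m$ and sample size $n$, when nothing is assumed about the copula. For $m\to\infty$, the estimator is asymptotically normal for every copula if and only if $\sqrt n/m\to0$ and $m/n\to0$. In this range its largest Wasserstein distance from the normal laws has exact order $\sqrt{m/n}+\sqrt n/(m\sqrt{u(1-u)})$, with absolute constants, so that $u$ may also tend to $0$ or $1$. We further obtain the limit theorem of Fern\'andez and Gonz\'alez-L\'opez, with a corrected variance, from a condition on the estimated function alone.
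\end{abstract}

\section{Introduction}

In this paper we consider the estimation of $R_C(u)=\E[V\vert U\le u]$, where $(U,V)$ has copula $C$. Fern\'andez and Gonz\'alez-L\'opez \cite{FG} estimate this function from a sample of size $n$ through a Bernstein copula of degree $m$. Their main theorem says that the estimator is asymptotically normal, with a bias, if $C$ has bounded third order partial derivatives and $\sqrt n/m$ has a finite limit. Later work on Bernstein copulas, recalled in Section \ref{sec:est}, gives normal fluctuations under continuous first order partial derivatives.

Our aim is to remove every assumption on $C$. We show that the estimator is asymptotically normal for all copulas exactly when $\sqrt n\ll m\ll n$, and we find the order of its largest distance from normality as a function of $n$, $m$ and $u$ (Theorem \ref{main} and Corollary \ref{window}). The theorem of \cite{FG} is contained in the functional version, Theorem \ref{process}.

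\section{Cumulative conditional expectation}

It is convenient to work with the function $uR_C(u)$, extended to the real line.

\begin{definition}
Let the 2-copula $C$ be the distribution function of $(U,V)$. We put
$$M(t)=\E[V\,I(U\le t)],\quad t\in\mathbb R,\qquad R_C(u)=M(u)/u,\quad u\in(0,1).$$
\end{definition}

\noindent By \cite[Theorem 1]{FG}, $M(t)=t-\int_0^1C(t,v)dv$ on $[0,1]$. For every copula, $M$ is nondecreasing and 1-Lipschitz. Its almost everywhere derivative is the regression function $\E[V\vert U=t]$, which may be very irregular. The fluctuations of the estimator will be described by the functions
\begin{equation}\label{psi}
\psi_{u,\rho}(x,v)=(v-\rho)I(x\le u)-C(u,v),\qquad u,\rho\in[0,1].
\end{equation}

\section{Bernstein approximation}

Let $P_{k,m}(u)=\binom mk u^k(1-u)^{m-k}$ for $0\le k\le m$, and $P_{k,m}=0$ for other integers $k$. The Bernstein copula of \cite{SS} is
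$$B_mC(u,v)=\sum_{k,l=0}^mC\Big(\frac km,\frac lm\Big)P_{k,m}(u)P_{l,m}(v).$$
As in \cite{SST}, we write Bernstein sums as expectations. Throughout, $mS$ is binomial with parameters $m$ and $u$, independent of everything else, and $\E_S$ integrates over $S$ only. We set $\sigma=\sqrt{u(1-u)}$.

\begin{definition}
The bias and the slope of order $m$ at $u\in(0,1)$ are
\begin{align*}
\beta_m(u)&=\frac m{m+1}\,\frac{\E M(S)-M(u)}u+\frac{1/2-R_C(u)}{m+1},\\
r_m(u)&=m\,\E\big[M(S+1/m)-M(S)\big]\in[0,1].
\end{align*}
\end{definition}

\noindent Put $e(v)=\lceil mv\rceil-mv-1/2$, so that $|e|\le1/2$. Counting grid points gives
\begin{equation}\label{count}
\frac1{m+1}\sum_{l=0}^mI\Big(v\le\frac lm\Big)=1-\frac{mv+1/2+e(v)}{m+1},\qquad v\in[0,1].
\end{equation}
It follows that $\beta_m$ differs from $R_{B_mC}-R_C$ by at most $1/(2m+2)$. The next result takes the place of differentiability of $C$. After binomial averaging, $M$ responds almost linearly to a shift that is large compared with $1/m$ and small compared with $\sigma/\sqrt m$.

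\begin{theorem}\label{shift}
For every 2-copula, $m\ge1$, $u\in(0,1)$ and $x\in\mathbb R$,
$$\big|\E M(S+x)-\E M(S)-r_m(u)x\big|\le\frac1m+\frac{\sqrt m}\sigma x^2.$$
\end{theorem}

\begin{proof}
For $|t|\le\pi$ we have $|1-u+ue^{it}|^2=1-4\sigma^2\sin^2(t/2)\le\exp(-4\sigma^2t^2/\pi^2)$. Fourier inversion then gives $p^*:=\max_kP_{k,m}(u)\le1/(\sigma\sqrt m)$.

For integers $k,j$ let $a_k=m\big(M(\frac{k+1}m)-M(\frac km)\big)\in[0,1]$ and $\rho_j=\sum_kP_{k,m}(u)a_{k+j}$. Then $\rho_0=r_m(u)$ and
$$\rho_{j+1}-\rho_j=\sum_k\big(P_{k-1,m}(u)-P_{k,m}(u)\big)a_{k+j}.$$
By unimodality, the positive coefficients in this sum add up to $p^*$ and the negative ones to $-p^*$. Hence $|\rho_j-\rho_0|\le|j|p^*$.

The function $\Psi(x)=\E M(S+x)-\E M(S)-\rho_0x$ is 1-Lipschitz and vanishes at $0$. Also $\Psi(\frac{j+1}m)-\Psi(\frac jm)=(\rho_j-\rho_0)/m$, so $|\Psi(j/m)|\le j^2p^*/m$. Taking for $j$ the number $mx$ rounded toward zero, we get $|\Psi(x)|\le1/m+mp^*x^2$.
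\end{proof}

\section{Estimation}\label{sec:est}

Let $\{(U_j,V_j)\}_{j=1}^n$ be independent copies of $(U,V)$. Let $F_n$ and $H_n$ be the empirical distribution functions of the $U_j$ and of the $V_j$. The empirical copula is $C_n(s,v)=\frac1n\sum_jI(F_n(U_j)\le s,\,H_n(V_j)\le v)$. We write $Q$ for the law of $(U,V)$, $Q_n$ for the empirical measure and $\G=\sqrt n(Q_n-Q)$.

\begin{definition}[\cite{FG}]
The Bernstein estimator of $R_C(u)$, $u\in(0,1)$, is
$$\Rh(u)=1-\frac1{(m+1)u}\sum_{k=0}^m\sum_{l=0}^mC_n\Big(\frac km,\frac lm\Big)P_{k,m}(u).$$
\end{definition}

In \cite[Theorem 4]{FG} a Gaussian limit for $\sqrt n(\Rh-R_C)$ is derived from \cite{JSV}, assuming bounded third order partial derivatives and $\sqrt n/m\to d<\infty$. The closest later result is in \cite[Section 3]{SST}, which builds on \cite{Segers}. If $\partial C/\partial u$ is continuous where $0<u<1$ and $\partial C/\partial v$ is continuous where $0<v<1$, then $\sqrt n(B_mC_n-B_mC)$ has a Gaussian limit whenever $m\to\infty$. The bias is negligible if $\liminf m/n>0$. Under conditions on the second order derivatives, \cite{BS} gives weighted convergence for $m=n$, and \cite{Koj} gives almost sure rates of linearization. For the unsmoothed empirical copula, \cite{BSV} allows the first order derivatives to be discontinuous on a null set, at the price of a weaker topology. Rank statistics with fixed discontinuous scores are treated in \cite{Ruy}.

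In the results on Bernstein copulas just quoted, normality comes from the smoothness of $C$. Below it comes from the smoothing, and $C$ is arbitrary.

Let $\W$ be the Wasserstein distance, that is, the infimum of $\E|Y-Y'|$ over all couplings. The distance of $Y$ from normality is
$$\D(Y)=\inf\{\W(Y,\mathcal N(\mu,\tau^2)):\mu\in\mathbb R,\ \tau\ge0\}.$$
Put $\tau_m^2(u)=\sigma^{-2}\,Var[\psi_{u,r_m(u)}(U,V)]$ and
$$Z=\sqrt{\frac{nu}{1-u}}\Big(\Rh(u)-R_C(u)-\beta_m(u)\Big),\qquad \Delta=\sqrt{\frac mn}+\frac{\sqrt n}{m\sqrt{u(1-u)}}.$$

\begin{theorem}\label{main}
There are absolute constants $c,K,K_0>0$ such that the following holds for all $n,m\ge1$ and $u\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\Delta\le1$, then for every 2-copula
$$\E\big|Z-\sigma^{-1}\G\psi_{u,r_m(u)}\big|\le K\Delta\qquad\text{and}\qquad\W\big(Z,\mathcal N(0,\tau_m^2(u))\big)\le K\Delta.$$
\item[(b)] If $\min(m,n)\,u(1-u)\ge K_0$, then $\D(Z)\ge c\min(\Delta,1)$ for some 2-copula.
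\end{enumerate}
In particular, $c\Delta\le\sup_C\D(Z)\le K\Delta$ as soon as $\Delta$ is below an absolute constant.
\end{theorem}

\begin{corollary}\label{window}
Fix $u\in(0,1)$ and let $m\to\infty$ as $n\to\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\sqrt n/m\to0$ and $m/n\to0$;
\item[(ii)] $\sup_C\D(Z)\to0$;
\item[(iii)] $\D(Z)\to0$ for each fixed 2-copula $C$.
\end{enumerate}
\end{corollary}

\begin{Remark}
The smallest order of $\Delta$ is $(nu(1-u))^{-1/6}$, attained for $m$ of order $(n/\sigma)^{2/3}$. So part (a) covers every sequence of levels with $nu(1-u)\to\infty$. For fixed $u$, the best rate valid for all copulas is $n^{-1/6}$, at $m$ of order $n^{2/3}$. The scale of $Z$ is the natural one at all levels, since $\tau_m^2(u)=1/12+u^{2m}/4$ under independence. For other copulas $\tau_m$ may be small, and without smoothness $\sqrt n\,\beta_m$ need not be bounded.
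\end{Remark}

We prove part (a) here, and part (b) and the corollary in Section \ref{sec:ext}. From now on $c$ and $K$ are positive absolute constants that may change from line to line. We write $O_1(a)$ for a random variable whose absolute value has expectation at most $Ka$. Put
$$\varepsilon=\sqrt{\frac mn},\qquad\delta=\frac{\sqrt n}{m\sigma},\qquad\eta=\sqrt{\varepsilon\delta}=(m\sigma^2)^{-1/4},\qquad\theta=\frac1{\sigma\sqrt n}=\varepsilon\eta^2.$$
Thus $\Delta=\varepsilon+\delta\ge2\eta$. A small $\Delta$ therefore forces $m\le n$ and $m\sigma^2\ge K_0$, so the last sentence of Theorem \ref{main} follows from (a) and (b).

Let $I_t(x,v)=I(x\le t)$ and $N_n=-\G I_u/\sigma$. Let $X(s)=U_{(\lfloor ns\rfloor)}$ be the order statistic, with $U_{(0)}=0$, and let $X=X(S)$. Since $F_n(X(s))=\lfloor ns\rfloor/n$ almost surely,
\begin{equation}\label{quant}
\big|\sqrt n(X(s)-s)+\G I_{X(s)}\big|\le n^{-1/2},\qquad s\in[0,1].
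\end{equation}
Define
\begin{gather*}
M_n(t)=Q_n[H_n(v)I_t],\qquad e_n(t)=Q_n[e(H_n(v))I_t],\\
D_n(t)=(Q_n-Q)[(H_n(v)-v)I_t].
\end{gather*}
Apply \eqref{count} at $v=H_n(V_j)$ and use $u(R_C+\beta_m)=(m\E M(S)+u/2)/(m+1)$. This gives
\begin{equation}\label{dec1}
\sigma Z=\frac m{m+1}\sqrt n\,\E_S[M_n(X)-M(S)]+\frac{\sqrt n}{m+1}\E_Se_n(X)+O(n^{-1/2}).
\end{equation}
Moreover $Q[H_n(v)I_t]=t-Q_nC(t,\cdot)$, so $\sqrt n\,Q[(H_n(v)-v)I_t]=-\G C(t,\cdot)$. Hence, for $t,t'\in[0,1]$,
\begin{gather}
\sqrt n\big(M_n(t)-M(t)\big)=\G\psi_{t,0}+\sqrt nD_n(t),\label{dec2}\\
|\G C(t,\cdot)-\G C(t',\cdot)|\le|t-t'|\,\sqrt n\sup_v|H_n(v)-v|.\label{lip}
\end{gather}
The first lemma uses standard symmetrization and decoupling arguments; see \cite{PG,VW}.

\begin{lemma}\label{max}
For independent pairs $(Y_j,T_j)$ of real random variables with $\E Y_j^2<\infty$,
\begin{equation}\label{doob}
\E\sup_t\Big|\sum_j\big(Y_jI(T_j\le t)-\E[Y_jI(T_j\le t)]\big)\Big|^2\le16\sum_j\E Y_j^2.
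\end{equation}
Moreover, $\E\sup_t|D_n(t)|\le K/n$ for every 2-copula.
\end{lemma}

\begin{proof}
Symmetrization with independent random signs costs a factor $4$. Given the pairs, order them by $T_j$. The symmetrized sums are then partial sums of independent centered variables, and Doob's inequality gives another factor $4$.

Let $q_i(v)=I(V_i\le v)-v$. Then
$$n^2D_n(t)=\sum_{i,j}\big(q_i(V_j)I(U_j\le t)-Q[q_iI_t]\big).$$
The terms with $i=j$ contribute at most $2n$. The sum over $i\ne j$ is four times the average, over all subsets $J$ of $\{1,\dots,n\}$, of the sum over $i\in J$, $j\notin J$. Fix $J$, condition on the observations indexed by $J$, and put $q_J=\sum_{i\in J}q_i$. By \eqref{doob} with $Y_j=q_J(V_j)$, the expected supremum of the latter sum is at most $4(n\,\E\int_0^1q_J^2)^{1/2}\le2n$.
\end{proof}

\begin{lemma}\label{local}
Let $\varepsilon\le1$ and $\eta\le1$, and let $q$ be a Borel function on $[0,1]^2$ with $|q|\le1$. For every 2-copula,
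\begin{gather*}
\|X-u\|_2\le K\sigma^2\eta^2,\qquad\G(qI_X)-\G(qI_u)=O_1(\sigma\eta),\\
\sqrt n(X-S)/\sigma=N_n+O_1(\eta).
\end{gather*}
\end{lemma}

\begin{proof}
The variable $X(s)$ has mean $p=\lfloor ns\rfloor/(n+1)$ and variance $p(1-p)/(n+2)$, and $|p-s|\le2/n$. So $\E(X(s)-s)^2\le s(1-s)/n+6/n^2$. Since $\E[S(1-S)]\le\sigma^2$ and $\theta\le1$, we get $\|X-S\|_2\le K\sigma/\sqrt n$. Also $\|S-u\|_2=\sigma/\sqrt m=\sigma^2\eta^2$ and $m\le n$. This proves the first claim.

Let $\omega(h)=\sup_{|t-u|\le h}|\G(qI_t)-\G(qI_u)|$. Inequality \eqref{doob} with $Y_j=q(U_j,V_j)I(|U_j-u|\le h)$ gives $\|\omega(h)\|_2\le K\sqrt h$. Take $h=\sigma^2\eta^2$. By the Cauchy--Schwarz and Chebyshev inequalities,
\begin{align*}
\E|\G(qI_X)-\G(qI_u)|&\le\E\omega(h)+\sum_{i\ge0}\|\omega(2^{i+1}h)\|_2\,\mathbb P(|X-u|>2^ih)^{1/2}\\
&\le K\sqrt h\sum_{i\ge0}2^{-i/2}.
\end{align*}
This is the second claim. The third follows from \eqref{quant}, the second claim with $q=1$, and $\theta\le\eta$.
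\end{proof}

We also need the mean central limit theorem \cite[Theorem 1.1]{Gold}. If $Y_j$ are independent and centered, and $s^2=\sum_j\E Y_j^2>0$, then $\W(\sum_jY_j,\mathcal N(0,s^2))\le s^{-2}\sum_j\E|Y_j|^3$. In particular, for any $s\ge0$,
\begin{equation}\label{clt}
\W\Big(\sum_jY_j,\mathcal N(0,s^2)\Big)\le\max_j\|Y_j\|_\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(a)]
As $\Delta\le1$, we have $\varepsilon\le1$ and $\theta\le\eta\le\Delta\le1$. The functions $M_n$ and $M$ take values in $[0,1]$, and $|e_n|\le1/2$. So \eqref{dec1}, \eqref{dec2} and Lemma \ref{max} give
$$Z=\frac1\sigma\E_S\G\psi_{X,0}+\frac{\sqrt n}\sigma\E_S[M(X)-M(S)]+O_1(\delta+\theta).$$
By \eqref{lip}, \eqref{doob} and the Cauchy--Schwarz inequality, $\E|\G C(X,\cdot)-\G C(u,\cdot)|\le4\|X-u\|_2$. Together with Lemma \ref{local} for $q(x,v)=v$, this shows that the first term is $\sigma^{-1}\G\psi_{u,0}+O_1(\eta)$.

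In the second term, Lemma \ref{local} and the Lipschitz property of $M$ allow us to replace $X$ by $S+\sigma N_n/\sqrt n$, at a cost $O_1(\eta)$. The shift $x=\sigma N_n/\sqrt n$ does not depend on $S$, so Theorem \ref{shift} gives
$$\Big|\frac{\sqrt n}\sigma\E_S[M(S+x)-M(S)]-r_m(u)N_n\Big|\le\delta+\varepsilon N_n^2.$$
Since $\E N_n^2=1$ and $\sigma^{-1}\G\psi_{u,0}+r_m(u)N_n=\sigma^{-1}\G\psi_{u,r_m(u)}$, the first inequality follows. The variable $\sigma^{-1}\G\psi_{u,r_m(u)}$ is a sum of independent centered terms bounded by $4\theta$. So \eqref{clt} gives the second inequality.
\end{proof}

\section{Extremal copulas}\label{sec:ext}

We may assume $u\le1/2$. Indeed, the empirical copula of the reflected sample $(1-U_j,1-V_j)$ is $s+v-1+C_n(1-s,1-v)+O(1/n)$. Its statistic $Z$ at $u$ is thus the original statistic at $1-u$, up to a constant and an error $O(\theta)$. Under the hypothesis of part (b),
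\begin{equation}\label{small}
\eta\le K_0^{-1/4},\qquad\theta\le K_0^{-1/2}(\varepsilon\wedge1),\qquad 1/m\le\eta^4\le K_0^{-3/4}(\Delta\wedge1),
\end{equation}
where $K_0\ge1$ and $\wedge$ denotes the minimum. So this error is harmless for large $K_0$. Throughout this section $u\le1/2$, and \eqref{small} holds with $K_0$ large.

\begin{definition}
For a Borel set $A\subset(u,\infty)$, let $\Lambda(t)$ be the Lebesgue measure of $A\cap(-\infty,t]$. Let $C_A$ be the copula of $(U,V)$, where $U$ is uniform on $[0,1]$ and
$$V=U-\Lambda(U)\ \text{ if }U\notin A,\qquad V=1-\Lambda(U)\ \text{ if }U\in A.$$
Put $g_A(z)=\frac{\sqrt n}\sigma\E\big[(1-S)\Lambda(S+\sigma z/\sqrt n)\big]$, $z\in\mathbb R$.
\end{definition}

\noindent The two branches carry Lebesgue measure to Lebesgue measure on $[0,1-\Lambda(1)]$ and on $[1-\Lambda(1),1]$, so $V$ is uniform. The function $g_A$ is nondecreasing and 1-Lipschitz.

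\begin{lemma}\label{repr}
Under $C_A$ we have $Z=\mu+g_A(N_n)+\zeta$ with $\mu$ nonrandom. Here $\zeta=O_1(\theta+1/m)$ if $A=(u,\infty)$, and $\zeta=O_1(\eta)$ for any $A$ if $\varepsilon\le1$.
\end{lemma}

\begin{proof}
Let $nb(s)$ be the number of the $\lfloor ns\rfloor$ smallest $U_j$ that lie in $A$. The first branch is nondecreasing, and the second is nonincreasing and lies above the first. So, almost surely, these $\lfloor ns\rfloor$ observations carry the $\lfloor ns\rfloor-nb(s)$ lowest and the $nb(s)$ highest $V$-ranks. Hence
$$C_n(s,v)=\min(v,s-b(s))+(v-1+b(s))_++O(1/n).$$
It follows that $u\Rh(u)=u+\E_S\chi(S,b(S))+O(1/n)$, where
$$\chi(s,b)=-\frac1{m+1}\sum_{l=0}^m\Big[\min\Big(\frac lm,s-b\Big)+\Big(\frac lm-1+b\Big)_+\Big].$$
For almost all $b\in[0,s]$, the derivative $\partial\chi/\partial b$ is the proportion of the points $l/m$ that lie in $(s-b,1-b]$. This is $1-s+O(1/m)$.

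Both $b(s)$ and $\Lambda(s)$ lie in $[0,s]$. With $q(x,v)=I(x\in A)$ we have $|b(s)-Q_n(qI_s)|\le|F_n(s)-\lfloor ns\rfloor/n|$. Thus $\E|b(S)-\Lambda(S)|\le2\sqrt{u/n}+1/n\le K\sigma/\sqrt n$. Comparing $\chi(S,b(S))$ with $\chi(S,\Lambda(S))$, we obtain
$$Z=\mu+\frac{\sqrt n}\sigma\E_S[(1-S)b(S)]+O_1(\theta+1/m).$$
If $A=(u,\infty)$, then $b(s)=(\lfloor ns\rfloor/n-F_n(u))_+=\Lambda(s+\sigma N_n/\sqrt n)+O(1/n)$, which gives the first claim. In general, $b(S)=\Lambda(X)+n^{-1/2}\G(qI_X)$ and $qI_u=0$. For $\varepsilon\le1$, Lemma \ref{local} then gives $b(S)=\Lambda(S+\sigma N_n/\sqrt n)+O_1(\eta\sigma/\sqrt n)$, and $\theta+1/m\le2\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $N$ be standard normal. By \eqref{clt}, $\W(g_A(N_n),g_A(N))\le\theta$. The monotone coupling is optimal on the line, so
$$\D(g_A(N))=\inf_{\mu\in\mathbb R,\,\tau\ge0}\E|g_A(N)-\mu-\tau N|.$$
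Second differences vanish on affine functions, and the normal density is bounded below on $[-2,2]$. Therefore, for $0<h\le1$,
\begin{equation}\label{second}
\D(Z)\ge c\int_{-1}^1|g_A(z+h)-2g_A(z)+g_A(z-h)|\,dz-\E|\zeta|-\theta.
\end{equation}

The variable $T=\sqrt m(S-u)/\sigma$ lies on a lattice of span $\eta^2$. By Chebyshev's inequality, some lattice point in $[-2,2]$ has probability at least $c\eta^2$. On $[-2,2]$ the ratio of consecutive probabilities is $\frac{(m-k)u}{(k+1)(1-u)}=1+O(\eta^2)$. So, for small $\eta$, every lattice point there has probability at least $c\eta^2$. Since $S\le3/4$ when $|T|\le1$, every closed interval $J\subset[-1,1]$ of length $|J|\ge\eta^2$ satisfies
\begin{equation}\label{llt}
\E[(1-S)I(T\in J)]\ge c|J|.
\end{equation}

\emph{A single jump.} Take $A=(u,\infty)$ and $h=1$. Then $g_A(z)=\E[(1-S)(z+T/\varepsilon)_+]$, and its second difference is $\E[(1-S)(1-|z+T/\varepsilon|)_+]$. The integral in \eqref{second} is at least $\frac12\E[(1-S)I(|T|\le\varepsilon)]$. By \eqref{llt} and Lemma \ref{repr},
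\begin{equation}\label{jump}
\D(Z)\ge c(\varepsilon\wedge1)-K(\theta+1/m)\qquad\text{if }\eta^2\le\varepsilon.
\end{equation}

\emph{Oscillation along the grid.} Suppose $\varepsilon<1/4$. Take $A=A_m=\{t>u:\langle mt\rangle<1/2\}$, where $\langle\cdot\rangle$ is the fractional part. Since $m(S+\sigma z/\sqrt n)=mS+z/\delta$ and $mS$ is an integer,
$$g_A'(z)=I\big(\langle z/\delta\rangle<1/2\big)\,\E[(1-S)I(T+\varepsilon z>0)]$$
almost everywhere. For $|z|\le2$ the expectation is at least $c$, by \eqref{llt} with $J=[1/2,1]$.

Take $h=(\delta\wedge1)/4$, and let $z\in[j\delta-h/2,j\delta]$ with $j$ an integer, $0\le j\le1/\delta$. Then $g_A$ is constant on $[z-h,z]$ and increases by at least $ch/2$ on $[z,z+h]$. These values of $z$ form a subset of $[-1,1]$ of measure $(\lfloor1/\delta\rfloor+1)h/2\ge1/8$. So the integral in \eqref{second} is at least $c(\delta\wedge1)$, and
\begin{equation}\label{comb}
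\D(Z)\ge c(\delta\wedge1)-K\eta\qquad\text{if }\varepsilon<1/4.
\end{equation}

\emph{Conclusion.} Let $L\ge4$ and $K_0\ge L^2$. Suppose first that $\delta\wedge1>L\varepsilon$. Then $\varepsilon<1/4$ and $\Delta\wedge1\le2(\delta\wedge1)$. Also $\eta\le L^{-1/2}(\delta\wedge1)$: use $\eta^2=\varepsilon\delta$ if $\delta\le1$, and \eqref{small} otherwise. So \eqref{comb} gives the claim once $L$ is a large absolute constant, which we now fix.

Suppose next that $\delta\wedge1\le L\varepsilon$. Then $\Delta\wedge1\le(L+1)(\varepsilon\wedge1)$. Also $\eta^2\le\varepsilon$: this is clear if $\delta\le1$, and otherwise $\eta^2\le1/L\le\varepsilon$. So \eqref{jump} and \eqref{small} give the claim once $K_0$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{window}]
Theorem \ref{main}(a) shows that (i) implies (ii), and clearly (ii) implies (iii). Suppose that (i) fails, and note that $\eta,\theta\to0$. If $\varepsilon\not\to0$, then (iii) fails for the fixed copula $C_{(u,\infty)}$, by \eqref{jump}.

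If $\delta\not\to0$, choose a subsequence along which $\delta\ge\delta_0>0$ and the degrees satisfy $m_{i+1}\ge m_i^3$, $m_1\ge2$. Along it, $\varepsilon=\eta^2/\delta\to0$. Define the fixed set
$$A=\bigcup_i\Big(A_{m_i}\cap\big(u+m_{i+1}^{-1/4},\,u+m_i^{-1/4}\big]\Big).$$
At the $i$th term of the subsequence, for almost all $z$,
$$|g_A'(z)-g_{A_{m_i}}'(z)|\le\mathbb P\big(0<T+\varepsilon z\le m_i^{-1/4}/\sigma\big)+\mathbb P\big(T+\varepsilon z>m_i^{1/4}/\sigma\big).$$
As $T$ converges in law to $N$, the right side tends to zero uniformly in $|z|\le2$. So the integral in \eqref{second}, with $h=(\delta\wedge1)/4$, changes by $o(1)$ when $A_{m_i}$ is replaced by $A$. Under $C_A$ we get $\limsup\D(Z)\ge c(\delta_0\wedge1)$, and (iii) fails.
\end{proof}

\begin{Remark}
Theorem \ref{main}(b) remains true, with a smaller $c$, among polynomial copulas. Indeed, $B_kC\to C$ uniformly as $k\to\infty$, and ties have probability zero. So, for fixed $n$, the law of the ranks converges, and $\D(Z)$ converges with it. In particular, for $d>0$ the normal approximation in \cite[Theorem 4]{FG} is not uniform over the copulas admitted there.
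\end{Remark}

\section{Limit process}

We now let $u$ vary. The bias and the variance converge under a condition that involves only $R_C$.

\begin{theorem}\label{process}
Let $C$ be any 2-copula, let $\mathcal U\subset(0,1)$ be compact (possibly a single point), and let $\sqrt n/m\to d\in[0,\infty)$.
\begin{enumerate}
\item[(a)] If $d=0$ and $m/n\to0$, then, in probability,
$$\sup_{u\in\mathcal U}\Big|\sqrt n\big(\Rh(u)-R_C(u)-\beta_m(u)\big)-u^{-1}\G\psi_{u,r_m(u)}\Big|\to0.$$
\item[(b)] Suppose that $M(u+x)=M(u)+r(u)x+\gamma(u)x^2/2+o(x^2)$ as $x\to0$, uniformly in $u\in\mathcal U$, with $\gamma$ bounded. Then $\sqrt n(\Rh-R_C)$ converges weakly in $l^\infty(\mathcal U)$ to a Gaussian process with mean and covariance functions
$$d\Big(\frac12-R_C(u)+\frac{1-u}2\gamma(u)\Big),\qquad\frac{Cov\big[\psi_{u,r(u)}(U,V),\psi_{u',r(u')}(U,V)\big]}{uu'}.$$
\item[(c)] If $\liminf m/n>0$, the conclusion of (b) holds, with mean zero, as soon as $M(u+x)=M(u)+r(u)x+o(x)$ uniformly in $u\in\mathcal U$.
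\end{enumerate}
\end{theorem}

\begin{proof}
All remainders below are uniform in $u\in\mathcal U$. We first show that the term containing $e_n$ in \eqref{dec1} is $o_P(1)$. This is clear if $d=0$, so let $d>0$. Then $m/n\to0$.

The function $e$ has period $1/m$, mean zero and total variation $2m$ on $[0,1]$. Hence
$$\max_{k\le n}\Big|\frac1n\sum_{l=1}^ke(l/n)\Big|\le\frac1m+\frac{2m}n\to0.$$
By summation by parts, $\frac1n\sum_le(l/n)p(V_{(l)})\to0$ for each fixed step function $p$, uniformly in the sample. Fix $t$ and let $p_t(v)=\mathbb P(U\le t\vert V=v)$. Given the $V_j$, the variable $e_n(t)$ has mean $\frac1n\sum_le(l/n)p_t(V_{(l)})$ and variance at most $1/n$. So $\limsup\E|e_n(t)|\le\int_0^1|p_t-p|$, which can be made arbitrarily small. Since $|e_n(t)-e_n(t')|\le|F_n(t)-F_n(t')|$, passing to a fine finite grid gives $\sup_t|e_n(t)|=o_P(1)$.

The classes $\{I_t\}$ and $\{vI_t\}$ are bounded VC-subgraph classes, hence Donsker \cite[Sections 2.5 and 2.6]{VW}. Together with \eqref{lip}, this shows that $(\G\psi_{t,0},\G I_t)_{t\in[0,1]}$ converges weakly to a centered Gaussian process with continuous paths. By \eqref{quant},
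\begin{equation}\label{supX}
\sup_s|X(s)-s|=O_P(n^{-1/2}).
\end{equation}
As $\E(S-u)^2\le1/m$, asymptotic equicontinuity and \eqref{quant} give
\begin{equation}\label{equi}
\E_S|\G\psi_{X,0}-\G\psi_{u,0}|+\E_S|\sqrt n(X-S)+\G I_u|=o_P(1).
\end{equation}
Now \eqref{dec1}, \eqref{dec2} and Lemma \ref{max} yield
\begin{equation}\label{dec3}
\sigma Z=\frac m{m+1}\Big(\G\psi_{u,0}+\sqrt n\,\E_S[M(X)-M(S)]\Big)+o_P(1).
\end{equation}

In case (a), \eqref{equi} and Theorem \ref{shift} show that $\sqrt n\,\E_S[M(X)-M(S)]=-r_m(u)\G I_u+o_P(1)$. This proves (a).

In case (b), put $w_u(x)=M(u+x)-M(u)-r(u)x$. For each $\kappa>0$ there is $K_\kappa$ such that $|w_u(x)-\gamma(u)x^2/2|\le\kappa x^2+K_\kappa x^4$ for $|x|\le1$. For $Y=S$ and for $Y=X$, the binomial moments and \eqref{supX} give
$$\sqrt n\,\E_S(Y-u)^2=d\sigma^2+o_P(1),\qquad\sqrt n\,\E_S(Y-u)^4=o_P(1).$$
Hence $\sqrt n\,\E_Sw_u(Y-u)=d\sigma^2\gamma(u)/2+o_P(1)$ for both choices of $Y$. The choice $Y=S$ shows that $\sqrt n\beta_m(u)$ tends to the stated mean. Subtracting the two relations and using \eqref{equi}, we get $\sqrt n\,\E_S[M(X)-M(S)]=-r(u)\G I_u+o_P(1)$. So \eqref{dec3} becomes $\sigma Z=\G\psi_{u,r(u)}+o_P(1)$. Since $0\le r\le1$, the continuous mapping theorem gives (b).

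In case (c), $|w_u(x)|\le\kappa|x|+K_\kappa x^2$ and $\E_S(Y-u)^2=O_P(1/n)$. So $\sqrt n\,\E_Sw_u(Y-u)=o_P(1)$, and we conclude in the same way.
\end{proof}

\begin{example}
Let $C(u,v)=\alpha\min(u,v)+(1-\alpha)uv$ with $0<\alpha<1$. The first order partial derivatives jump along the diagonal, so the hypotheses of \cite{FG} and \cite{SST} fail. However, $M(u)=\alpha u^2/2+(1-\alpha)u/2$. Theorem \ref{process}(b) applies on every compact $\mathcal U$, and the mean function is $d\alpha(1-u)$.
\end{example}

\begin{Remark}
If $C$ has bounded third order partial derivatives, the hypothesis of (b) holds on every compact $\mathcal U$, with $\gamma(u)=-\int_0^1\partial^2C(u,v)/\partial u^2\,dv$. We thus recover the convergence and the mean function in \cite[Theorem 4]{FG}. The closed formula given there for the variance needs correction. For $C(u,v)=uv$ it equals $(1-u)/(4u)$. In this case $\psi_{u,1/2}(U,V)=(V-\frac12)(I(U\le u)-u)-u/2$, so the limiting variance is $(1-u)/(12u)$.
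\end{Remark}

\begin{thebibliography}{99}

\bibitem{BS} B. Berghaus and J. Segers. Weak convergence of the weighted empirical beta copula process. \emph{J. Multivariate Anal.} 166 (2018), 266--281.

\bibitem{BSV} A. B\"ucher, J. Segers and S. Volgushev. When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. \emph{Ann. Statist.} 42 (2014), 1598--1634.

\bibitem{PG} V. H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{FG} M. Fern\'andez and V. A. Gonz\'alez-L\'opez. Cumulative conditional expectation index. arXiv:1503.04499, 2015.

\bibitem{Gold} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38 (2010), 1672--1689.

\bibitem{JSV} P. Janssen, J. Swanepoel and N. Veraverbeke. Large sample behavior of the Bernstein copula estimator. \emph{J. Statist. Plann. Inference} 142 (2012), 1189--1197.

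\bibitem{Koj} I. Kojadinovic. On Stute's representation for a class of smooth, possibly data-adaptive empirical copula processes. arXiv:2204.11240, 2022.

\bibitem{Ruy} F. H. Ruymgaart. Asymptotic normality of nonparametric tests for independence. \emph{Ann. Statist.} 2 (1974), 892--910.

\bibitem{SS} A. Sancetta and S. Satchell. The Bernstein copula and its applications to modeling and approximations of multivariate distributions. \emph{Econometric Theory} 20 (2004), 535--562.

\bibitem{Segers} J. Segers. Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18 (2012), 764--782.

\bibitem{SST} J. Segers, M. Sibuya and H. Tsukahara. The empirical beta copula. \emph{J. Multivariate Anal.} 155 (2017), 35--51.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

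\end{document}
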